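# Graph-structured Sparsity Optimization in Sublinear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-structured sparsity is known to save a logarithmic factor in the number of observations needed for regression. We show that it can save a polynomial factor in computation, and we determine the saving on every graph. We define a quantity $\Phi$ from the neighborhood volumes of the graph. For Gaussian linear regression with noise level $\sigma$, we prove that reading $\Phi\sigma^2/\epsilon^2$ entries of the design matrix is necessary and sufficient for estimation error $\epsilon\le\sigma$, up to logarithmic factors. The upper bound is attained by a stochastic method whose running time is nearly linear in this number plus the size of the graph. The method converges linearly for smooth generalized linear losses at any restricted condition number. For a connected support of size $s$ in a two-dimensional grid with $p$ nodes, $\Phi\asymp p+s^2$, whereas unstructured sparsity has $\Phi\asymp sp$. On the grid, the method uses the same order of observations as the batch algorithms.

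## 1 Introduction

Many structured learning problems take the form

$$
\min_{\operatorname{supp}(\mathbf x)\in\mathbb M}F(\mathbf x),\qquad F(\mathbf x):=\frac1m\sum_{i=1}^m\phi_i(\langle \mathbf a_i,\mathbf x\rangle)+\frac\lambda2\|\mathbf x\|^2. \tag{1}
$$

Here the $\mathbf a_i$ are the rows of a data matrix $\mathbf A\in\mathbb R^{m\times p}$, and the $p$ features are the nodes of a graph. The model $\mathbb M$ allows supports with at most $s$ nodes and $g$ connected components. Examples include a region of an image and a pathway in a gene network.

Exact projection onto $\mathbb M$ is NP-hard. Hegde et al. (2015; 2016) replaced it by approximate head and tail projections that run in nearly linear time. On bounded-degree graphs, their algorithms need $O(s+g\log(p/g))$ observations. Unless $\mathbf A$ is designed for fast multiplication, the bottleneck is then the $O(mp)$ cost of a gradient. Zhou et al. (2019) addressed this cost with GraphStoIHT, which uses one block of examples per iteration, and Fox et al. (2024) added variance reduction. The guarantee of GraphStoIHT requires a condition number close to one. Moreover, cheaper iterations do not settle the total cost. Estimating $s$ coefficients takes at least order $s$ examples, so reading these examples in full takes time $\Omega(sp)$.

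Another line of work reads only part of each example (Cesa-Bianchi et al., 2011; Hazan & Koren, 2012; Clarkson et al., 2012). For sparse regression, the method of Murata & Suzuki (2018) reads $\tilde O(s^2p+sp\sigma^2/\epsilon^2)$ entries in the worst case. These methods do not use a graph. The closest precedent for a polynomial gain from structure is in adaptive sensing. Tánczos & Castro (2013) first locate and then trace supports such as intervals and stars. They measure coordinates of the signal directly and need a lower bound on the nonzero magnitudes. In (1), large coefficients may be separated by long runs of undetectable ones, and correlations can make the gradient large far from the support.

This paper determines how much of the data must be read. Let $\operatorname{vol}(r)$ be the largest number of nodes within distance $r$ of a support in $\mathbb M$, and define

$$
\Phi:=gp+\max_{r\in\{1,\dots,s\}}\ \frac sr\operatorname{vol}(r). \tag{2}
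$$

The contributions are as follows.

- We propose GraphSieve, which samples individual entries of $\mathbf A$ and uses the graph to decide where to sample next. It converges linearly down to the statistical error, at any restricted condition number. It needs no lower bound on the coefficients.
- For Gaussian linear regression, GraphSieve reads $\tilde O(\Phi(1+\sigma^2/\epsilon^2))$ entries. We prove that on every connected graph, every algorithm must read $\tilde\Omega(\Phi\sigma^2/\epsilon^2)$ entries.
- On graphs of polynomial growth, this cost is achieved together with the sample size of Hegde et al. (2015). Consider the two-dimensional grid with $g=1$ and $s\le\sqrt p$. Stable recovery then takes $O(s+\log p)$ observations and $\tilde O(p)$ total time, the cost of polylogarithmically many single-example gradients.

**Outline.** Section 2 gives definitions and assumptions. Section 3 presents the algorithm, and Section 4 analyzes it. Section 5 states the lower bound, and Section 6 concludes. All proofs are in Appendix A.

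## 2 Preliminary

**Notation.** The graph $\mathbb G=(\mathbb V,\mathbb E)$ is connected, with $\mathbb V=[p]$, $p\ge2$, and maximum degree $\Delta$. The set of nodes within distance $r$ of $S$ is $N_r(S)$. The vector $\mathbf z_S$ agrees with $\mathbf z$ on $S$ and is zero elsewhere, and $\|\cdot\|$ is the $\ell^2$ norm. Arithmetic, a random draw, an evaluation of $\phi_i'$ and a read of one entry of $\mathbf A$ each take unit time. The notation $\tilde O$ hides polylogarithmic factors in $p$, $m$ and the parameters $\kappa$, $1/\delta$, $R_0/\epsilon$ introduced below.

**Definition 1 (Graph model).** The family $\mathbb M(s,g)$ consists of all subsets of node sets of forests in $\mathbb G$ with at most $s$ nodes and at most $g$ trees. Fix integers $1\le g\le s\le p$. For $k\ge1$, write

$$
\mathbb M=\mathbb M(s,g),\qquad \mathbb M_k=\mathbb M(ks,kg),
$$

$$
\|\mathbf z\|_*=\max_{S\in\mathbb M}\|\mathbf z_S\|,\qquad \operatorname{vol}(r)=\max_{S\in\mathbb M}|N_r(S)|.
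$$

This is the weighted graph model with unit weights. We use its projections as black boxes.

**Fact 1 (Hegde et al., 2015; see also Chen & Zhou, 2016).** There is an absolute integer constant $c\ge8$ with the following property. For any connected graph, any parameters $(s,g)$ and any $\mathbf z$, one can find sets $H=\operatorname{Head}(\mathbf z)$ and $T=\operatorname{Tail}(\mathbf z)$ in $\mathbb M_c$ such that

$$
\|\mathbf z_H\|\ge\|\mathbf z\|_*/c,\qquad \|\mathbf z-\mathbf z_T\|\le c\min_{S\in\mathbb M}\|\mathbf z-\mathbf z_S\|.
$$

As in those papers, each projection is counted as taking time $O(|\mathbb E|\log^3p)$.

The algorithm has an integer parameter $\ell\in[1,s/g]$ that trades time against observations. On a first reading one may take $\ell=1$.

**Definition 2 (Patches).** A *patch* is a connected set of at most $\ell$ nodes. Let $n=\lfloor3s/\ell\rfloor$, so that $n\ge 2s/\ell$. For an integer $k\ge1$, let $\mathbb P_k$ consist of all subsets of unions of at most $kn$ patches. Put $D_v=N_{\ell-1}(v)$ and $B=\max_v|D_v|$.

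We have $\ell\le B$, and Lemma 2 gives $\mathbb M\subseteq\mathbb P_1$. When $\ell=1$, we have $B=1$, and $\mathbb P_k$ is ordinary $3ks$-sparsity.

The target $\mathbf x^*$ is any vector with support in $\mathbb M$, such as a minimizer of (1) or the true parameter. Let $C_0=2^{14}c^9$. Constants have not been optimized.

**Assumption 1.** Each $\phi_i$ is convex with a $1$-Lipschitz derivative, and $\lambda\ge0$. There are $0<\alpha\le\beta$ and $K\ge1$ such that all $|A_{iv}|\le K\sqrt\beta$. With $\kappa=\beta/\alpha$ and $k=\lceil C_0^2\kappa^2\rceil$, every $\mathbf z$ with support in $\mathbb P_k$ satisfies

$$
\tfrac1m\|\mathbf A\mathbf z\|^2+\lambda\|\mathbf z\|^2\le\beta\|\mathbf z\|^2, \tag{RSS}
$$

$$
F(\mathbf x^*+\mathbf z)-F(\mathbf x^*)-\langle\nabla F(\mathbf x^*),\mathbf z\rangle\ge\tfrac\alpha2\|\mathbf z\|^2. \tag{RSC}
$$

Both conditions concern the full objective, so individual blocks of examples need not be well conditioned. Define the residual vector by $u_i(\mathbf x)=\phi_i'(\langle\mathbf a_i,\mathbf x\rangle)$. The residual level and the restricted gradient norm at the target are

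$$
\rho=\|\mathbf u(\mathbf x^*)\|/\sqrt m,\qquad \zeta=\max_{W\in\mathbb P_1}\|\nabla F(\mathbf x^*)_W\|.
$$

## 3 Algorithm: GraphSieve

Fix $\mathbf x$, and let $\mathbf h=\nabla F(\mathbf x)$ and $\mathbf u=\mathbf u(\mathbf x)$. To obtain a *sample of $h_v$*, draw $i$ with probability $|u_i|/\|\mathbf u\|_1$ and return

$$
\lambda x_v+A_{iv}\operatorname{sign}(u_i)\,\|\mathbf u\|_1/m. \tag{3}
$$

If $\mathbf u=\mathbf 0$, return $\lambda x_v$. A sample reads at most one entry of $\mathbf A$ and has mean $h_v$. It lies in an interval of length $2\nu$ for any $\nu\ge K\sqrt\beta\,\|\mathbf u\|/\sqrt m$.

Let $\operatorname{Est}(v,a')$ be the average of $\lceil2\nu^2\Lambda/a'^2\rceil$ fresh samples of $h_v$. By Hoeffding's inequality, it is within $a'$ of $h_v$ with probability at least $1-2e^{-\Lambda}$.

**Algorithm 1: Sieve$(\mathbf h;\nu,\tau,\delta)$**

1. Set $\Lambda=\ln(10p^3/\delta)$, $L=\lfloor\log_2(s/g)\rfloor$, $a=\tau/(4\sqrt s)$, $\theta=a\sqrt\ell$ and $U_0=\mathbb V$.
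2. For $t=0,\dots,L$, set $r_t=2^{L-t}$, $\pi_t=12(L+1)\Lambda s/(r_t\tau^2)$ and $J_t=\emptyset$, and perform three steps.
   - **Sample.** For each $v\in U_t$, draw a fresh uniform $\omega_v\in(0,1)$ and set $a_v=\max\{a,\sqrt{\omega_v/\pi_t}\}$. The node $v$ *passes* if $|\operatorname{Est}(v,a_v/4)|\ge3a_v/4$.
   - **Test.** For each passing $v$, set $z_{v'}=\operatorname{Est}(v',a/(4c^2))$ for all $v'\in D_v$. Compute $H=\operatorname{Head}(\mathbf z)$ in the graph induced on $D_v$, with parameters $(\ell,1)$. Add $v$ to $J_t$ if $\|\mathbf z_H\|\ge\theta/(2c)$.
   - **Restrict.** Set $U_{t+1}=N_{r_t-1}(J_t)$.
3. Return $\hat{\mathbf h}$, where $\hat h_v=\operatorname{Est}(v,a)$ for $v\in J_L$ and $\hat h_v=0$ otherwise.

The first step selects a non-negligible coordinate with probability about $\min\{1,\pi_th_v^2\}$, while looking at most coordinates only briefly. Its random thresholds follow the precision sampling idea of Andoni et al. (2011).

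The second step rejects nodes that are not near a patch with a large gradient. This matters when observations are too few to distinguish single coordinates from noise. Small connected blocks were used earlier to encode graph sparsity by Huang et al. (2011).

The third step produces the saving. At each scale the sampling rate doubles, but the search is confined to a neighborhood of half the previous radius. Each term $(s/r)\operatorname{vol}(r)$ in (2) is a sampling rate times a search volume.

**Algorithm 2: GraphSieve$(\alpha,\beta,K,R_0,\epsilon,\delta)$**

1. Set $\bar{\mathbf x}=\mathbf 0$, $R=R_0$, $q=\lceil512c^6\kappa\rceil$ and $\delta'=\delta/(q\lceil\log_2(R_0/\epsilon)\rceil)$.
2. While $R>\epsilon$, run one *epoch*.
   - Set $\tau=\alpha R/(256c^5)$ and $\mathbf x^0=\bar{\mathbf x}$.
   - For $j=0,\dots,q-1$:
     - Set $\nu=\max\{\tau,K\sqrt\beta\|\mathbf u(\mathbf x^j)\|/\sqrt m\}$ and $\hat{\mathbf h}=\operatorname{Sieve}(\nabla F(\mathbf x^j);\nu,\tau,\delta')$.
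     - Set $H=\operatorname{Head}(\hat{\mathbf h})$ and $\mathbf b^j=-c^2R\,\hat{\mathbf h}_H/\|\hat{\mathbf h}_H\|$, with $\mathbf b^j=\mathbf 0$ if $\hat{\mathbf h}_H=\mathbf 0$.
     - Set $\mathbf x^{j+1}=(1-\eta_j)\mathbf x^j+\eta_j(\bar{\mathbf x}+\mathbf b^j)$, where $\eta_j=2/(j+2)$.
   - Set $\bar{\mathbf x}=(\mathbf x^q)_{\operatorname{Tail}(\mathbf x^q)}$ and halve $R$.
3. Return $\bar{\mathbf x}$.

The outer loop combines known ideas. Its steps are Frank–Wolfe steps with an enlarged approximate direction, as in Zhou & Sun (2022). Restarting with a smaller radius follows Agarwal et al. (2012) and Juditsky et al. (2023). The new ingredient is the gradient estimator.

**Time complexity outside Sieve.** The vectors $\bar{\mathbf x}$ and $\mathbf b^j$ have $O(s)$ nonzeros. Maintaining $\mathbf A\mathbf x^j$ therefore costs $O(ms)$ per step. An alias table built in time $O(m)$ provides each sample (3) in constant time. The remaining work is $\tilde O(|\mathbb E|)$ per step.

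## 4 Convergence Analysis of GraphSieve

The key lemma says that Sieve approximates the gradient on all allowed supports simultaneously.

**Lemma 1.** Let $0<\tau\le\nu$, let $k\ge1$ be an integer, and suppose that $\mathbf h\in\mathbb R^p$ satisfies

$$
\|\mathbf h_W\|\le\frac{\tau\sqrt k}{16c^2}\quad\text{for all }W\in\mathbb P_k. \tag{4}
$$

Suppose each $h_v$ is available through independent unbiased samples lying in an interval of length $2\nu$. Then, with probability at least $1-\delta$, Algorithm 1 returns $\hat{\mathbf h}$ with $\|\hat{\mathbf h}-\mathbf h\|_*\le\tau$, using $\tilde O(B^5k\Phi\nu^2/\tau^2)$ samples and $\tilde O(B^5k\Phi\nu^2/\tau^2+|\mathbb E|)$ time.

Condition (4) places no restriction on where the large coordinates of $\mathbf h$ lie. This is why the lemma applies to correlated designs.

**Theorem 1.** Suppose that Assumption 1 holds, $\|\mathbf x^*\|\le R_0$, $0<\epsilon<R_0$ and $\epsilon\ge C_0\zeta/\alpha$. With probability at least $1-\delta$, the iterate of Algorithm 2 after each epoch $i$ satisfies

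$$
\operatorname{supp}(\bar{\mathbf x})\in\mathbb M_c,\qquad\|\bar{\mathbf x}-\mathbf x^*\|\le2^{-i}R_0.
$$

In particular, the output has error at most $\epsilon$. On the same event, the number of entries of $\mathbf A$ read is

$$
\tilde O\!\left(B^5K^2\kappa^4\Big(\kappa+\frac{\rho^2}{\alpha\epsilon^2}\Big)\Phi+\kappa ms\right), \tag{5}
$$

and the running time is at most (5) plus $\tilde O(\kappa|\mathbb E|)$.

The matrix is fixed in Theorem 1, and the probability is over the algorithm alone. The next proposition evaluates $\Phi$. We say that $\mathbb G$ has *growth of order $d$* if $|N_r(v)|\le C_1r^d$ for all $v$ and all $r\ge1$. Here $d$ and $C_1$ are treated as constants.

**Proposition 1.**

(a) Always $gp+s^2\le\Phi\le2sp$. For unstructured sparsity, where $g=s$, we have $\Phi\asymp sp$.

(b) If $\mathbb G$ has diameter $D$, then $\Phi\ge sp/D$.

(c) If $\mathbb G$ has growth of order $d\ge2$, then $\Phi=O\big(gp+sp\,(s/p)^{1/(d-1)}\big)$.

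| Model | $\Phi$ |
|---|---|
| Unstructured sparsity | $\Theta(sp)$ |
| Two-dimensional grid | $\Theta(gp+s^2)$ |
| Three-dimensional grid | $O(gp+s^{3/2}p^{1/2})$ |
| Complete binary tree or expander | $\tilde\Theta(sp)$ |

*Table 1: Values of $\Phi$.*

**Graph sparse linear regression.** Let $\mathbf y=\mathbf A\mathbf x^*+\mathbf e$. The rows of $\mathbf A$ are independent $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ vectors, and $\mathbf e\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ is independent of $\mathbf A$. Take $\phi_i(z)=(z-y_i)^2/2$ and $\lambda=0$.

**Corollary 1.** Suppose the eigenvalues of $\boldsymbol\Sigma$ lie in $[1/\kappa_0,1]$, and allow constants to depend on $\kappa_0$. Let $\|\mathbf x^*\|\le R_0$ and $0<\epsilon<R_0$, and put

$$
m_\ell=s\ln(2\Delta)+\frac s\ell\ln\frac{ep\ell}{s}.
$$

For a sufficiently large constant $C$, run GraphSieve on $m=\lceil C(m_\ell+\ln(1/\delta))(1+\sigma^2/\epsilon^2)\rceil$ observations. With probability at least $1-\delta$, it reaches error $\epsilon$ after reading

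$$
\tilde O\big(B^5\Phi\,(1+\sigma^2/\epsilon^2)\big)
$$

entries, and its running time is at most this bound plus $\tilde O(|\mathbb E|)$. The parameter $\ell$ can be chosen to obtain any of the following.

1. On every graph, $B=1$ and $m_\ell=O(s\log p)$.
2. On graphs with growth of any fixed order, $B=\operatorname{polylog}(p)$ and $m_\ell=O(s+g\log(p/g))$.
3. On every graph and for any $\gamma\in(0,1]$, $B^5\le p^\gamma$ and $m_\ell=O(\gamma^{-1}s\log(2\Delta)+g\log(p/g))$.

**Graph logistic regression.** Take $\phi_i(z)=\ln(1+e^{-y_iz})$ with $y_i\in\{-1,1\}$ and $\lambda>0$. Then (RSC) holds with $\alpha=\lambda$, and $\rho\le1$. Substituting into Theorem 1 gives the following.

**Corollary 2.** Suppose that (RSS) and the entry bound of Assumption 1 hold with $\kappa=\beta/\lambda$. Let $\|\mathbf x^*\|\le R_0$, $0<\epsilon<R_0$ and $\epsilon\ge C_0\zeta/\lambda$. With probability at least $1-\delta$, GraphSieve reaches error $\epsilon$ in time

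$$
\tilde O\Big(B^5K^2\kappa^4\big(\kappa+\lambda^{-1}\epsilon^{-2}\big)\Phi+\kappa(ms+|\mathbb E|)\Big).
$$

## 5 Lower Bound

We allow an algorithm unlimited computation and randomness. It receives the graph and all responses for free, and it may choose each entry of $\mathbf A$ after seeing the earlier ones.

**Theorem 2.** Fix any connected graph, any $1\le g\le s\le p$, any $m\ge1$ and any $\sigma,\epsilon>0$. Consider the linear model above with $\boldsymbol\Sigma=\mathbf I$. Suppose an algorithm reads at most $Q$ entries of $\mathbf A$. Suppose also that it has error at most $\epsilon$ with probability at least $9/10$, for every $\mathbf x^*$ with support in $\mathbb M$ and $\|\mathbf x^*\|\le7\epsilon$. Then

$$
Q\ge\frac{c'\,\Phi\,\sigma^2}{\epsilon^2\ln(2m)},
$$

where $c'>0$ is an absolute constant.

Together with case 1 of Corollary 1, this shows that the optimal number of reads is $\tilde\Theta(\Phi\sigma^2/\epsilon^2)$ on every connected graph when $\epsilon\le\sigma$. The same formula gives the optimal running time whenever $|\mathbb E|=\tilde O(\Phi)$, which includes all graphs of bounded average degree.

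On the two-dimensional grid, the gain over unstructured sparsity is therefore $\min\{s/g,p/s\}$ up to logarithms, which can be as large as $\sqrt p$. On graphs of polylogarithmic diameter, the gain is at most polylogarithmic.

The proof also explains the formula for $\Phi$. The model contains all $s_0$-element subsets of some node set $W$ with $s_0|W|\ge\Phi/50$. The upper bound shows that, up to logarithms, the whole problem is no harder than this unstructured subproblem.

## 6 Conclusion and Future Work

We have characterized the cost of graph-structured sparse regression by the neighborhood volumes of the graph, and attained it with a stochastic method. Three questions remain. The lower bound uses noise, so it does not cover algorithms designed only for noiseless data. On bounded-degree graphs without polynomial growth, our bound pays a factor $p^\gamma$ to retain the sample size of the batch methods. Finally, we have not optimized the polynomial dependence on $\kappa$, which would matter for an implementation.

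## References

Agarwal, A., Negahban, S., and Wainwright, M. J. Stochastic optimization and sparse statistical recovery: Optimal algorithms for high dimensions. *NeurIPS*, 2012.

Andoni, A., Krauthgamer, R., and Onak, K. Streaming algorithms via precision sampling. *FOCS*, 2011.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

Cesa-Bianchi, N., Shalev-Shwartz, S., and Shamir, O. Efficient learning with partially observed attributes. *JMLR*, 2011.

Chen, F. and Zhou, B. A generalized matching pursuit approach for graph-structured sparsity. *IJCAI*, 2016. arXiv:1612.03364.

Clarkson, K. L., Hazan, E., and Woodruff, D. P. Sublinear optimization for machine learning. *Journal of the ACM*, 2012.

Davidson, K. R. and Szarek, S. J. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

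Fox, D., Hernandez, S., and Tong, Q. Stochastic variance-reduced iterative hard thresholding in graph sparsity optimization. arXiv:2407.16968, 2024.

Hazan, E. and Koren, T. Linear regression with limited observation. *ICML*, 2012.

Hegde, C., Indyk, P., and Schmidt, L. A nearly-linear time framework for graph-structured sparsity. *ICML*, 2015.

Hegde, C., Indyk, P., and Schmidt, L. Fast recovery from a union of subspaces. *NeurIPS*, 2016.

Huang, J., Zhang, T., and Metaxas, D. Learning with structured sparsity. *JMLR*, 2011.

Juditsky, A., Kulunchakov, A., and Tsyntseus, H. Sparse recovery by reduced variance stochastic approximation. *Information and Inference*, 2023.

Murata, T. and Suzuki, T. Sample efficient stochastic gradient iterative hard thresholding method for stochastic sparse linear regression with limited attribute observation. *NeurIPS*, 2018. arXiv:1809.01765.

Tánczos, E. and Castro, R. M. Adaptive sensing for estimation of structured sparse signals. arXiv:1311.7118, 2013.

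Zhou, B., Chen, F., and Ying, Y. Stochastic iterative hard thresholding for graph-structured sparsity optimization. *ICML*, 2019. arXiv:1905.03652.

Zhou, B. and Sun, Y. Approximate Frank-Wolfe algorithms over graph-structured support sets. *ICML*, 2022. arXiv:2107.00472.

## A Proofs

We begin with two deterministic lemmas. We then prove Lemma 1, Theorem 1, Proposition 1 and Corollary 1, and finish with the lower bound.

**Lemma 2 (Splitting).** The following statements hold for any graph and any parameters $(s,g)$.

(a) For every integer $r\ge1$, a set in $\mathbb M_k$ is covered by at most $2ks/r+kg$ connected sets of size at most $r$. In particular, $3s/r$ such sets cover any $S\in\mathbb M$ when $r\le s/g$.

(b) A set in $\mathbb M_k$ is covered by at most $4k$ sets in $\mathbb M$.

(c) If $W\in\mathbb M_{2c}$, then $\|\mathbf z_W\|\le c\|\mathbf z\|_*$ for every $\mathbf z$.

*Proof.* Traverse each tree of the forest by depth-first search. This gives at most $kg$ walks with at most $2ks$ visits in total. Cutting each walk into segments of $r$ visits proves (a).

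For (b), concatenate the walks. End a segment as soon as it contains $s$ visits or the ends of $g$ walks. Each segment meets at most $g$ walks, so its node set belongs to $\mathbb M$. There are at most $2k+k+1\le4k$ segments.

Part (b) gives $\|\mathbf z_W\|^2\le8c\|\mathbf z\|_*^2\le c^2\|\mathbf z\|_*^2$, which is (c). ∎

Use the parameters of Algorithm 1, and let $\theta'=\theta/(4c^2)$. Let $\psi_v(\mathbf z)$ be the largest value of $\|\mathbf z_T\|$ over patches $T\subseteq D_v$. Every patch containing $v$ lies in $D_v$. Define

$$
Y=\{v:|h_v|\ge a,\ \psi_v(\mathbf h)\ge\theta\},\qquad Z=\{v:\psi_v(\mathbf h)\ge\theta'\}.
$$

The next lemma shows that coordinates outside $Y$ can be ignored, and that $Z$ carries bounded mass.

**Lemma 3.** For every $S\in\mathbb M$, we have $\|\mathbf h_{S\setminus Y}\|^2\le\tau^2/4$. Under (4), we also have $\|\mathbf h_Z\|^2\le B^2k\tau^2$.

*Proof.* Nodes of $S$ with $|h_v|<a$ contribute at most $sa^2$. Cover $S$ by at most $n$ patches. A patch containing a node with $\psi_v(\mathbf h)<\theta$ contributes less than $\theta^2$. Hence

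$$
\|\mathbf h_{S\setminus Y}\|^2\le sa^2+n\theta^2\le4sa^2=\tau^2/4.
$$

Call a patch $T$ *heavy* if $\|\mathbf h_T\|\ge\theta'$. Take a maximal family of disjoint heavy patches. Let $n'$ be its size and $W$ its union. Any $kn$ disjoint heavy patches would have total squared norm at least

$$
kn\theta'^2\ge \frac{k\tau^2}{128c^4},
$$

which contradicts (4). Thus $n'<kn$, and (4) gives $n'\theta'^2\le\|\mathbf h_W\|^2\le k\tau^2/2$.

By maximality, every heavy patch meets $W$. Therefore $Z\subseteq N_{\ell-1}(W)$, so $|Z|\le n'\ell B$. Singletons are patches, so also $|h_v|<\theta'$ outside $W$. It follows that

$$
\|\mathbf h_Z\|^2\le\|\mathbf h_W\|^2+n'\ell B\theta'^2\le(1+\ell B)k\tau^2/2\le B^2k\tau^2.\qquad∎
$$

### Proof of Lemma 1

For independent random variables $X_i\in[0,M]$, we have

$$
\Pr\Big(\sum_iX_i>2\sum_i\mathrm EX_i+M\Lambda\Big)\le e^{-\Lambda}. \tag{6}
$$

This follows from Markov's inequality and the bound $e^x\le1+2x$ on $[0,1]$.

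**The good event.** At scale $t$, write

$$
X_v=\mathbf 1\{\omega_v\le4\pi_th_v^2\},\qquad I_v=N_{r_t-1}(v)\cap U_t\cap Y.
$$

We require the following.

- (E1) Every call to $\operatorname{Est}$ meets its stated accuracy.
- (E2) At each scale, for each $v\in\mathbb V$ with $\pi_t\|\mathbf h_{I_v}\|^2\ge\Lambda$, some $v'\in I_v$ has $\omega_{v'}\le\pi_th_{v'}^2$.
- (E3) At each scale, the two sums
$$
\sum_{v\in U_t\cap Z}X_v\quad\text{and}\quad\sum_{v\in U_t}\big(a_v^{-2}+Ba^{-2}X_v\big)
$$
are at most the threshold in (6), with $M=1$ and $M=2B/a^2$ respectively. Expectations here are conditional on the earlier scales.

There are at most $3p^3$ calls to $\operatorname{Est}$. Given the earlier scales, $U_t$ is fixed and the $\omega_v$ are independent. Each of the at most $p^2$ requirements in (E2) therefore fails with probability at most $\exp(-\pi_t\|\mathbf h_{I_v}\|^2)\le e^{-\Lambda}$. There are at most $2p$ requirements in (E3). The total failure probability is at most $9p^3e^{-\Lambda}\le\delta$. Assume (E1)–(E3) from now on.

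**The selected nodes.** By (E1), a node passes if $|h_v|\ge a_v$. It can pass only if $|h_v|\ge a_v/2$, which implies $X_v=1$.

In the test step,

$$
|\psi_v(\mathbf z)-\psi_v(\mathbf h)|\le\sqrt\ell\,a/(4c^2)=\theta'.
$$

Apply Fact 1 and Lemma 2(c) in the graph induced on $D_v$, with parameters $(\ell,1)$. They give $\psi_v(\mathbf z)/c\le\|\mathbf z_H\|\le c\,\psi_v(\mathbf z)$. Thus the test accepts whenever $\psi_v(\mathbf h)\ge\theta$. Conversely, acceptance implies $\psi_v(\mathbf z)\ge2\theta'$, and hence $v\in Z$. We conclude that

$$
\{v\in U_t\cap Y:\omega_v\le\pi_th_v^2\}\ \subseteq\ J_t\ \subseteq\ \{v\in U_t\cap Z:X_v=1\}. \tag{7}
$$

**Accuracy.** Fix any $S\in\mathbb M$ and any scale $t$. Cover $S$ by at most $3s/r_t$ connected sets of size at most $r_t$. Suppose one of them, $T$, contains a node $v\notin U_{t+1}$. Then $N_{r_t-1}(v)$ contains $T$ and is disjoint from $J_t$. By (E2) and (7),

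$$
\|\mathbf h_{T\cap U_t\cap Y}\|^2\le\|\mathbf h_{I_v}\|^2<\Lambda/\pi_t.
$$

Summing over these sets gives

$$
\|\mathbf h_{(S\cap Y\cap U_t)\setminus U_{t+1}}\|^2\le\frac{3s\Lambda}{r_t\pi_t}=\frac{\tau^2}{4(L+1)}.
$$

We have $U_0=\mathbb V$, and $U_{L+1}=J_L$ because $r_L=1$. Every node outside $J_L$ therefore lies in some $U_t\setminus U_{t+1}$. Together with Lemma 3, this gives

$$
\|(\hat{\mathbf h}-\mathbf h)_S\|^2\le sa^2+\|\mathbf h_{S\setminus Y}\|^2+\|\mathbf h_{(S\cap Y)\setminus J_L}\|^2\le\frac{\tau^2}{16}+\frac{\tau^2}4+\frac{\tau^2}4<\tau^2.
$$

**Search volumes.** Let $\Gamma=100(L+1)\Lambda B^2k$. By (7), (E3) and Lemma 3,

$$
|J_t|\le8\pi_t\|\mathbf h_Z\|^2+\Lambda\le\Gamma s/r_t.
$$

In particular, $|J_0|\le2\Gamma g$. For $t\ge1$, every node of $J_t$ is at distance less than $2r_t$ from $J_{t-1}$. Join each such node to $J_{t-1}$ by a shortest path. This adds at most $2\Gamma s$ nodes per scale and creates no new component. Hence every $J_t$ belongs to $\mathbb M_{2\Gamma(L+1)}$. Lemma 2(b) now gives

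$$
|U_{t+1}|\le8\Gamma(L+1)\operatorname{vol}(r_t).
$$

Also, $(s/r_0)|U_0|\le2gp$. Since $r_{t-1}=2r_t$, definition (2) yields

$$
(s/r_t)\,|U_t|=\tilde O(B^2k\Phi)\qquad(0\le t\le L). \tag{8}
$$

**Cost.** All requested accuracies are at most $\tau\le\nu$. The number of samples at scale $t$ is thus at most $O(\nu^2\Lambda)$ times the second sum in (E3). Since $\pi_t\ge\tau^{-2}$,

$$
\mathrm E\,a_v^{-2}=\int_0^1\min\{a^{-2},\pi_t/\omega\}\,d\omega\le\pi_t\big(1+\ln(16s)\big).
$$

Outside $Z$ we have $h_v^2\le\theta^2\le Ba^2$, so Lemma 3 gives

$$
\sum_{v\in U_t}\mathrm EX_v\le4\pi_t\big(B^2k\tau^2+Ba^2|U_t|\big).
$$

By (E3), the number of samples at scale $t$ is therefore

$$
\tilde O\Big(\frac{\nu^2}{\tau^2}\cdot\frac s{r_t}\big(B^2|U_t|+B^3ks\big)\Big)=\tilde O(B^4k\Phi\nu^2/\tau^2).
$$

Here we used (8) and $s^2\le\Phi$, which holds because $\operatorname{vol}(1)\ge s$. The final estimates use $O(|J_L|\nu^2\Lambda/a^2)$ samples, which obeys the same bound.

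We charged at least $B$ samples to each test, and its projection takes time $\tilde O(B^2)$. The tests thus increase the time bound by at most a factor $\tilde O(B)$. Each $U_{t+1}$ is found by breadth-first search in time $O(|\mathbb E|)$. Summing over the $L+1$ scales proves the lemma. ∎

### Proof of Theorem 1

Consider an epoch that starts with $\operatorname{supp}(\bar{\mathbf x})\in\mathbb M_c$ and $\|\bar{\mathbf x}-\mathbf x^*\|\le R$. We show that it ends with the same properties for $R/2$. Since $R>\epsilon\ge C_0\zeta/\alpha$ and $\sqrt k\ge C_0\kappa$, we have

$$
\zeta\le\frac{\tau}{64c^4},\qquad\beta R\le\frac{\tau\sqrt k}{64c^4}. \tag{9}
$$

**The hypothesis of Lemma 1.** The target and all iterates of the epoch are supported in a union of $q+2$ sets from $\mathbb M_c$. Lemma 2(a) gives $\mathbb M_c\subseteq\mathbb P_{2c}$, and $2c(q+2)\le k$. So this union belongs to $\mathbb P_k$. By construction, $\|\mathbf x^j-\bar{\mathbf x}\|\le c^2R$, and hence $\|\mathbf x^j-\mathbf x^*\|\le2c^2R$.

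Each $\phi_i'$ is nondecreasing and $1$-Lipschitz. Thus

$$
\nabla F(\mathbf x^j)-\nabla F(\mathbf x^*)=\big(\tfrac1m\mathbf A^\top\mathbf D\mathbf A+\lambda\mathbf I\big)(\mathbf x^j-\mathbf x^*)
$$

for a diagonal matrix $\mathbf D$ with entries in $[0,1]$. Apply Cauchy–Schwarz to this positive semidefinite form, followed by (RSS). For $W\in\mathbb P_k$, the restriction of the left side to $W$ then has norm at most $\beta\|\mathbf x^j-\mathbf x^*\|$. Since $W$ is covered by $k$ sets in $\mathbb P_1$, (9) gives

$$
\|\nabla F(\mathbf x^j)_W\|\le\sqrt k\,\zeta+2c^2\beta R\le\frac{\tau\sqrt k}{16c^2}.
$$

Lemma 1 therefore applies to each call, conditionally on the past. Assume that these calls succeed.

**Descent.** Let $\mathbf d=\mathbf x^*-\bar{\mathbf x}$. Both $\mathbf d$ and $\mathbf b^j$ have support in $\mathbb M_{2c}$. By Lemma 2(c), every $\mathbf z$ satisfies

$$
|\langle\mathbf z,\mathbf d\rangle|\le cR\|\mathbf z\|_*,\qquad|\langle\mathbf z,\mathbf b^j-\mathbf d\rangle|\le2c^3R\|\mathbf z\|_*. \tag{10}
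$$

The head guarantee gives

$$
\langle\hat{\mathbf h},\mathbf b^j\rangle=-c^2R\|\hat{\mathbf h}_H\|\le-cR\|\hat{\mathbf h}\|_*\le\langle\hat{\mathbf h},\mathbf d\rangle.
$$

Since $\|\hat{\mathbf h}-\nabla F(\mathbf x^j)\|_*\le\tau$, (10) yields $\langle\nabla F(\mathbf x^j),\mathbf b^j-\mathbf d\rangle\le2c^3R\tau$. By convexity,

$$
\langle\nabla F(\mathbf x^j),\bar{\mathbf x}+\mathbf b^j-\mathbf x^j\rangle\le F(\mathbf x^*)-F(\mathbf x^j)+2c^3R\tau.
$$

Put $E_j=F(\mathbf x^j)-F(\mathbf x^*)-2c^3R\tau$. Using (RSS) and $\|\bar{\mathbf x}+\mathbf b^j-\mathbf x^j\|\le2c^2R$, we obtain

$$
E_{j+1}\le(1-\eta_j)E_j+2\beta c^4R^2\eta_j^2.
$$

As $\eta_0=1$, induction gives $E_j\le8\beta c^4R^2/(j+2)$ for all $j\ge1$.

**Contraction.** The vector $\mathbf x^q-\mathbf x^*$ is a convex combination of the vectors $\mathbf b^j-\mathbf d$. Also, $\|\nabla F(\mathbf x^*)\|_*\le\zeta\le\tau$. By (RSC) and (10),

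$$
\frac\alpha2\|\mathbf x^q-\mathbf x^*\|^2\le\frac{8\beta c^4R^2}{q+2}+4c^3R\tau\le\frac{\alpha R^2}{32c^2}.
$$

Hence $\|\mathbf x^q-\mathbf x^*\|\le R/(4c)$. The tail projection increases this error by a factor of at most $1+c$. The new center thus has support in $\mathbb M_c$ and error at most $R/2$. Induction over the epochs and a union bound over the calls prove the convergence claim.

**Cost.** By (RSS), $\|\mathbf u(\mathbf x^j)\|/\sqrt m\le\rho+2c^2\sqrt\beta R$. Therefore

$$
\frac{\nu^2}{\tau^2}=O\Big(K^2\kappa\Big(\kappa+\frac{\rho^2}{\alpha\epsilon^2}\Big)\Big).
$$

There are $\tilde O(\kappa)$ calls to Sieve, each with $k=O(\kappa^2)$. Adding their costs from Lemma 1 to the costs described in Section 3 proves (5) and the time bound. ∎

### Proof of Proposition 1

Part (a) follows from $s\le\operatorname{vol}(r)\le p$. For (b), take $r=D$ if $D\le s$. Otherwise use $\Phi\ge p\ge sp/D$.

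For (c), every term in (2) with $r>s/g$ is at most $gp$. If $r\le s/g$, Lemma 2(a) shows that $N_r(S)$ is covered by at most $3s/r$ balls of radius $2r$. Hence

$$
\frac sr\operatorname{vol}(r)=O\big(\min\{sp/r,\ s^2r^{d-2}\}\big).
$$

The first expression decreases in $r$, and the second is nondecreasing. They agree at $r=(p/s)^{1/(d-1)}$, which gives the claim. ∎

### Proof of Corollary 1

Take $\alpha=1/(4\kappa_0)$ and $\beta=4$, so that $k$ depends only on $\kappa_0$. Encoding a patch by a depth-first walk shows that there are at most $P=p(2\Delta)^{2\ell}$ patches. The number of unions of at most $kn$ patches is therefore at most

$$
(eP\ell/s)^{kn}=\exp(O(km_\ell)).
$$

Each such union $W$ has at most $3ks$ nodes.

Let $\mathbf A_W$ be the submatrix of columns in $W$. The matrix $\mathbf A_W\boldsymbol\Sigma_{WW}^{-1/2}$ has independent standard Gaussian entries. Its singular values lie within $\sqrt{|W|}+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001). For large enough $C$, a union bound gives (RSS) and (RSC) with probability at least $1-\delta/5$.

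Each of the bounds $\rho=\|\mathbf e\|/\sqrt m\le2\sigma$ and $\max_{i,v}|A_{iv}|\le\sqrt{2\ln(10mp/\delta)}$ also fails with probability at most $\delta/5$. Thus we may take $K=\tilde O(1)$.

Given $\mathbf e$, the vector $\nabla F(\mathbf x^*)=-\mathbf A^\top\mathbf e/m$ is centered Gaussian with covariance at most $(\rho^2/m)\mathbf I$. Its restriction to a fixed $W$ has norm at most $\rho(\sqrt{|W|}+t)/\sqrt m$, except with probability $e^{-t^2/2}$. A further union bound gives

$$
\zeta=O\Big(\rho\sqrt{(m_\ell+\ln(1/\delta))/m}\Big)
$$

with probability at least $1-\delta/5$. Hence $C_0\zeta/\alpha\le\epsilon$ for large enough $C$.

Apply Theorem 1 with failure probability $\delta/5$. The term $ms$ is absorbed because $m_\ell=O(s\log p)$ and $s^2\le\Phi$.

For the three cases, take respectively

$$
\ell=1,\qquad\ell=\min\{\lceil\ln p\rceil,\lfloor s/g\rfloor\},\qquad\ell=\min\Big\{\Big\lceil\frac{\gamma\ln p}{5\ln(2\Delta)}\Big\rceil,\lfloor s/g\rfloor\Big\}.
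$$

If $\ell=\lfloor s/g\rfloor$, the second term of $m_\ell$ is at most $2g\ln(ep/g)$. Otherwise, bound it by $(s/\ell)\ln(ep)$. In case 2, the growth condition gives $\Delta=O(1)$ and $B=O(\ell^d)$. In case 3, $B\le(2\Delta)^{\ell-1}\le p^{\gamma/5}$. ∎

### Proof of Theorem 2

We first find an unstructured problem inside the graph model.

**Lemma 4.** There are a set $W\subseteq\mathbb V$ and an integer $1\le s_0\le|W|$ such that $s_0|W|\ge\Phi/50$ and every $s_0$-element subset of $W$ belongs to $\mathbb M$.

*Proof.* If $gp\ge\Phi/32$, take $W=\mathbb V$ and $s_0=g$. Otherwise some $r$ satisfies

$$
(s/r)\operatorname{vol}(r)>31\Phi/32>31gp,
$$

and so $s/r>31g$. Put $s'=\lfloor s/2\rfloor$. Then $s'\ge\max\{g,s/3\}$.

By Lemma 2(b), a support attaining $\operatorname{vol}(r)$ is covered by $12$ sets from $\mathbb M(s',g)$. One of them, $S_0$, has $|N_r(S_0)|\ge\operatorname{vol}(r)/12$. Since $\mathbb G$ is connected, we may enlarge $S_0$ to the node set of a forest with exactly $s'$ nodes and at most $g$ trees.

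Take $W=N_r(S_0)$ and $s_0=\lfloor s/(2r)\rfloor$. Then $s/(4r)\le s_0\le s'\le|W|$. Any $s_0$ nodes of $W$ can be joined to $S_0$ using at most $s_0r\le s/2$ new nodes, so they form a set in $\mathbb M$. Finally,

$$
s_0|W|\ge\frac{(s/r)\operatorname{vol}(r)}{48}\ge\frac\Phi{50}.\qquad∎
$$

**The prior.** Choose $s_0$ disjoint blocks in $W$, each of size $n_0=\lfloor|W|/s_0\rfloor$. Then $s_0n_0\ge|W|/2$. Put $\mu=\epsilon\sqrt{40/s_0}$. Independently in each block, choose a uniform node $v$ and a uniform sign $\xi$, and set $x_v^*=\xi\mu$. All other entries are zero. This vector has support in $\mathbb M$ and norm $\sqrt{40}\,\epsilon\le7\epsilon$.

**Reduction to one block.** Decode each block by rounding the output to the nearest of the $2n_0$ candidates on that block. Distinct candidates are at distance at least $\sqrt2\mu$. A wrongly decoded block therefore contributes at least $\mu^2/2$ to the squared error. If the error is at most $\epsilon$, then at most $s_0/20$ blocks are wrong. The expected fraction of correct blocks is thus at least $0.9\cdot0.95=0.855$.

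Let $Q_0=10Q/s_0$. In any run, at most a tenth of the blocks receive more than $Q_0$ reads. So there is a fixed block that, with probability at least $3/4$, is decoded correctly and receives at most $Q_0$ reads.

The algorithm's random bits, and the columns and coefficients outside this block, are independent of the block and the noise. Fix values for them that keep this probability at least $3/4$. Stop the algorithm with an arbitrary guess if it tries to exceed $Q_0$ reads in the block. We obtain a deterministic procedure that sees

$$
\mathbf t=\frac{\xi\mu\mathbf A_{\cdot v}+\mathbf e}{\sqrt{\mu^2+\sigma^2}},
$$

reads at most $Q_0$ entries of the block, and finds $(v,\xi)$ with probability at least $3/4$. We may assume that it never repeats a read.

The vector $\mathbf t$ is standard Gaussian and independent of $(v,\xi)$. With probability at least $0.99$, it satisfies

$$
\max_it_i^2\le\Lambda_0:=2\ln(200m).
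$$

Fix such a value of $\mathbf t$ for which the conditional success probability is at least $0.74$.

**Information per read.** We now use a standard comparison from bandit lower bounds (Auer et al., 2002). Let $\chi=\mu^2/\sigma^2$. Given $\mathbf t$ and $(v,\xi)$, the entries of the block are independent. They are standard Gaussian outside column $v$, and

$$
A_{iv}\sim\mathcal N\Big(\xi t_i\sqrt{\tfrac{\chi}{1+\chi}},\ \tfrac1{1+\chi}\Big).
$$

Let $P_{v,\xi}$ be the resulting law of the transcript. Let $P_0$ be its law when all entries are standard Gaussian and $\mathbf t$ is unchanged. A read of $A_{iv}$ contributes

$$
\tfrac12\big(\chi-\ln(1+\chi)+\chi t_i^2\big)\le\chi\Lambda_0
$$

to $\operatorname{KL}(P_0\,\|\,P_{v,\xi})$. Reads in other columns contribute zero. If $Q_v$ counts the reads in column $v$, the chain rule gives

$$
\operatorname{KL}(P_0\,\|\,P_{v,\xi})\le\chi\Lambda_0\,\mathrm E_0Q_v,\qquad \sum_vQ_v\le Q_0.
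$$

Average over the $2n_0$ hypotheses. Pinsker's and Jensen's inequalities give

$$
0.74\le\frac1{2n_0}+\sqrt{\frac{\chi\Lambda_0Q_0}{2n_0}}.
$$

Hence $Q_0\ge n_0/(9\chi\Lambda_0)$. Substituting $\chi=40\epsilon^2/(s_0\sigma^2)$, we obtain

$$
Q=\frac{s_0Q_0}{10}\ge\frac{s_0|W|\,\sigma^2}{7200\,\epsilon^2\Lambda_0}.
$$

Lemma 4 and $\Lambda_0=O(\ln(2m))$ complete the proof. ∎
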